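\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\newcommand{\Sums}{{\mathcal S}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\lst}{\leq_{\rm st}}
\newcommand{\licx}{\leq_{\rm icx}}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\AVaR}{AVaR}

\begin{document}

\title{The price of additive consistency in risk-averse routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive consistent risk measures turn risk-averse route choice into a shortest path problem, but they form a narrow class: the law invariant ones are the mixtures of entropic risk measures. We study how much a driver with other preferences loses by being restricted to routes that are shortest for some such mixture. Link times are assumed independent, each one varying in an interval of length at most $\Delta$. On a series network with $n$ stages, every route is stochastically dominated by one of these routes up to a delay $O(\Delta\log n)$. This bounds the loss for all monotone law invariant preferences at once. The order $\log n$ is optimal, while under a mild tail condition the bound is independent of $n$. On arbitrary networks the loss can grow linearly with the number of links, but it is at most $64\Delta$ for upper percentiles, Average Value-at-Risk, and all concave distortion risk measures. The proofs rest on an entropic formula that gives every percentile of the travel time of every route within $30\Delta$.
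\end{abstract}

\section{Introduction}

A driver cares about the duration of the whole trip, whereas a shortest path algorithm looks at one link at a time. When travel times are random these two views can disagree. Consider a driver who rates a route by the mean of the worst half of its outcomes. Let one link take $X=17$ minutes for sure, and let a parallel link take a time $Y$ equal to $10$ or $18$ minutes with equal probabilities. The ratings are $17$ and $18$, so the driver takes the first link. If the trip continues on a link whose time $Z$ is an independent copy of $Y$, then $X+Z$ is rated $35$ and $Y+Z$ is rated $32$. The choice is reversed by a link that the driver cannot avoid.

Cominetti and Torrico \cite{CT} called a risk measure {\em additive consistent} if it never produces such reversals. They observed that, with independent link times, this property reduces route choice to a standard shortest path problem. They also proved that among expected utilities, distortion risk measures and rank-dependent utilities it holds only for the entropic risk measures. The classification was completed by Mu, Pomatto, Strack and Tamuz \cite{MPST}: the law invariant additive consistent risk measures are exactly the mixtures of entropic ones.

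These results leave the modeler with a dilemma. The criteria commonly used for reliable routing, such as percentiles and Average Value-at-Risk, are inconsistent. The consistent criteria are convenient but, as stressed at the end of \cite{CT}, it has not been established that drivers obey them. It is therefore natural to ask how large an error one makes by using a consistent model for a driver who is not consistent. A reversal can occur at every junction, so one might expect the error to be proportional to the number $n$ of junctions, or to $\sqrt n$ if the errors partly cancel. We show that for successive independent choices it is much smaller, whatever the driver's attitude toward risk.

\medskip
{\sc Our contribution:}
We assume that link times are independent and that each varies in an interval of length at most $\Delta$. A route is called {\em consistent} if it is a shortest path for some mixture of entropic risk measures. The mixture may depend on the driver and on the network, and ties may be broken in the driver's favor.

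Our main result (Theorem \ref{thm:series}) concerns $n$ stages of parallel links placed in series. For {\em every} route $P$ there is a consistent route $Q$ whose travel time satisfies
$$T_Q\ \lst\ T_P+(2\lceil\log_2 n\rceil+65)\Delta$$
in the usual stochastic order. No preference appears in this statement, so it applies to all monotone law invariant theories of choice. Moreover, if $P$ is optimal for such a preference and sure savings of time are strictly preferred, then its $n$ choices are optimal for a single mixture up to a {\em total} error of the same size. If the tails of the link times are regular with parameter $H$, then $\log n$ can be replaced by $\log\log H$. The order of the delay is optimal in both $n$ and $H$, even for convex risk measures (Theorem \ref{thm:lower}).

On arbitrary networks no sublinear bound holds for all preferences. However, for upper percentiles and for all concave distortion risk measures we prove that the loss is at most $64\Delta$ on every network (Theorem \ref{thm:dual}). For upper percentiles and Average Value-at-Risk, a route within $65\Delta$ of the optimum is found with at most as many shortest path computations as there are nodes.

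The upper bounds come from a probabilistic estimate (Theorem \ref{thm:var}): the entropic risks of a route determine all its percentiles within $30\Delta$, uniformly in the number of links, their distributions, and the level of the percentile.

\medskip
{\sc Structure of the paper:}
In \S\ref{sec:price} we fix the model and define the price of additive consistency. The estimate for percentiles is proved in \S\ref{sec:percentiles}. In \S\ref{sec:choice} we treat the dual theory of choice on arbitrary networks (\S\ref{sec:dual}), general preferences on series networks (\S\ref{sec:series}), and the lower bound (\S\ref{sec:lower}). In \S\ref{sec:general} we explain what remains true for general preferences on other networks, and \S\ref{sec:related} reviews related work.

\section{Additive consistency and its price}\label{sec:price}

\subsection{Risk measures and entropic mixtures}

Prospects are bounded random variables on an atomless probability space. They represent costs, so smaller values are better. A {\em risk measure} is a real map $\rho$ on prospects which is monotone and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c\in\RR$. All risk measures in this paper are law invariant. Two basic examples are
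$$\VaR_p(X)=\inf\{x:\PP(X>x)\leq p\},\qquad \AVaR_p(X)=\frac1p\int_0^p\VaR_q(X)\,dq,$$
defined for $p\in(0,1)$ and $p\in(0,1]$ respectively. We call $\VaR_p$ an {\em upper percentile} if $p\leq\frac12$.

We write $X\lst Y$ if $\VaR_p(X)\leq\VaR_p(Y)$ for all $p$, and $X\licx Y$ if $\AVaR_p(X)\leq\AVaR_p(Y)$ for all $p$. These are the usual stochastic order and the increasing convex order \cite{SS}. Every law invariant risk measure is monotone for $\lst$.

The {\em entropic risk measures} are
$$K_\beta(X)=\tfrac1\beta\ln\EE(e^{\beta X}),$$
completed by $K_0=\EE$, $K_\infty=\esssup$ and $K_{-\infty}=\essinf$. The map $\beta\mapsto K_\beta(X)$ is continuous and nondecreasing on $[-\infty,\infty]$. Its total increase $\esssup X-\essinf X$ is called the {\em spread} of $X$. For a probability measure $\mu$ on $[-\infty,\infty]$ we set
$$K_\mu(X)=\int K_\beta(X)\,d\mu(\beta).$$
Each $K_\mu$ is a risk measure which is additive over independent sums.

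A risk measure is {\em additive consistent} if $\rho(X)\leq\rho(Y)$ implies $\rho(X+Z)\leq\rho(Y+Z)$ whenever $Z$ is independent of $(X,Y)$. By \cite[Lemma 2.1]{CT} this is equivalent to additivity over independent sums, and by \cite[Theorem 1]{MPST} it holds if and only if $\rho=K_\mu$ for some $\mu$. We use this classification only to interpret our results.

\subsection{Consistent routes}

A {\em network} is a finite directed graph with an origin and a destination, in which the links $a$ carry independent nonnegative travel times $\tau_a$ of spread at most $\Delta>0$. A {\em route} is a simple path $P$ from the origin to the destination, and we assume that one exists. Its travel time $T_P=\sum_{a\in P}\tau_a$ belongs to the class $\Sums_\Delta$ of finite sums of independent variables of spread at most $\Delta$.

A route is {\em $\mu$-shortest} if it minimizes $K_\mu(T_P)=\sum_{a\in P}K_\mu(\tau_a)$. The {\em regret} of a route $P$ is
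$$R_\mu(P)=K_\mu(T_P)-\min_Q K_\mu(T_Q)\ \geq 0.$$

\begin{definition}
A route is {\em consistent} if it is $\mu$-shortest for some $\mu$. The {\em price of additive consistency} for a risk measure $\rho$ on a given network is
$$\Pi(\rho)=\min_{Q\ \rm consistent}\rho(T_Q)-\min_P\rho(T_P).$$
\end{definition}

The price and the regret answer different questions. A small price means that a consistent model can recommend a good route to the driver. A small regret of the driver's own optimal route means that a consistent model nearly explains what the driver does. Our theorems bound the sum of the two.

\section{Percentiles and entropic risk measures}\label{sec:percentiles}

Let $N$ be a standard normal variable, with density $\varphi$ and tail $\bar\Phi(z)=\PP(N>z)$, and define $z_p$ by $\bar\Phi(z_p)=p$. For a prospect $S$ let
\begin{equation}\label{eq:psi}
\Psi_S(z)=\min_{\beta\in[0,\infty]}\Big\{K_\beta(S)+\frac{z^2}{2\beta}\Big\}\quad(z\geq0),\qquad \Psi_S(z)=-\Psi_{-S}(-z)\quad(z\leq0),
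\end{equation}
with the convention $0/0=0$, so that $\Psi_S(0)=\EE(S)$. For $z>0$ this is the inverse of the Chernoff bound at level $e^{-z^2/2}$, also known as Entropic Value-at-Risk \cite{AJ,NS}. We will compare it with the percentile at the different level $\bar\Phi(z)$. Since $\Psi_{cS}=c\Psi_S$ for $c>0$, it suffices to work with $\Delta=1$.

Let $S\in\Sums_1$ be non-constant and $\Lambda(\beta)=\ln\EE(e^{\beta S})$. For $\beta\geq0$ let $\PP_\beta$ be the probability with density $e^{\beta S-\Lambda(\beta)}$. Under $\PP_\beta$ the summands of $S$ remain independent with spread at most $1$, and $S$ has mean $m(\beta)=\Lambda'(\beta)$ and variance $\sigma(\beta)^2=\Lambda''(\beta)>0$. Define $r(\beta)\geq0$ by
\begin{equation}\label{eq:r}
\tfrac12r(\beta)^2=\beta\Lambda'(\beta)-\Lambda(\beta)=\int_0^\beta u\,\sigma(u)^2du.
\end{equation}
The function $r$ increases continuously and strictly from $0$ to a limit $r_\infty\leq\infty$.

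\begin{lemma}\label{lem:psi}
Let $S\in\Sums_1$ be non-constant.
\begin{itemize}
\item[(a)] For $z=r(\beta)$ the minimum in \eqref{eq:psi} is attained at $\beta$, and $\Psi_S(z)=m(\beta)$. For $z\geq r_\infty$ it is attained at $\infty$, and then $\Psi_S(z)=\esssup S$ and $\PP(S=\esssup S)\geq e^{-z^2/2}$.
\item[(b)] For $0\leq t\leq\beta$ we have $e^{-\beta/2}\beta\sigma(t)\leq r(\beta)\leq e^{\beta/2}\beta\sigma(t)$.
\item[(c)] $\Psi_S$ is continuous on $\RR$, and $|\Psi_S'(z)-\sigma(0)|\leq|z|$ outside a finite set.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function minimized in \eqref{eq:psi} has derivative $(r(\beta)^2-z^2)/(2\beta^2)$. This gives the minimizers, and \eqref{eq:r} gives the value $m(\beta)$. If $z\geq r_\infty$, the inequality $K_\beta(S)+z^2/(2\beta)\geq\esssup S$ reads $\EE(e^{\beta(S-\esssup S)})\geq e^{-z^2/2}$, and we let $\beta\to\infty$.

(b) The derivatives $\Lambda''$ and $\Lambda'''$ are the sums of the second and third central moments of the summands under the tilted probability. The centered summands are bounded by $1$, so $|\Lambda'''|\leq\Lambda''$. Hence
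\begin{equation}\label{eq:sigma}
e^{-|u-t|}\leq\sigma(u)^2/\sigma(t)^2\leq e^{|u-t|},
\end{equation}
and it remains to insert this in \eqref{eq:r}.

(c) By symmetry we may take $z\geq0$. Continuity follows from (a), since $m(\beta)\to\esssup S$ as $\beta\to\infty$. For $z=r(\beta)>0$, differentiating $\Psi_S(r(\beta))=m(\beta)$ gives $\Psi_S'(z)=z/\beta$. Setting $x=\beta\sigma(0)/z$, we must therefore prove $|1-x|\leq\beta$. By (b) we have $e^{-\beta/2}\leq x\leq e^{\beta/2}$. This gives $1-x\leq\beta$ for all $\beta$, and $x-1\leq\beta$ for $\beta\leq2$. By \eqref{eq:sigma},
$$r(2)^2\geq2\sigma(0)^2\int_0^2ue^{-u}du=2(1-3e^{-2})\sigma(0)^2\geq\sigma(0)^2,$$
so that $x\leq\beta$ for $\beta\geq2$. Finally, for $z>r_\infty$ we have $\Psi_S'(z)=0$ and $\sigma(0)\leq r(2)\leq z$.
\end{proof}

\subsection{Value-at-Risk}

The approximation $\PP(S>m(\beta))\approx\bar\Phi(r(\beta))$ is the leading term of the saddlepoint formula of Lugannani and Rice \cite{LR}. For the binomial law it is exact up to a shift of one unit \cite{ZS}. For general bounded summands, Talagrand \cite{Tal} combined the change of measure $\PP_\beta$ with the Berry--Esseen inequality to estimate the tail for deviations up to a fixed fraction of the variance (see also \cite{FGL}). We follow the same method. Stochastic dominance requires an estimate at all levels and without a lower bound on the variance, and we obtain it by measuring the error in time rather than in probability.

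We use the Berry--Esseen inequality in the following form \cite{Shev}. If $W=\sum W_i$ is a sum of independent centered variables and has variance $\sigma^2>0$, then the distribution functions of $W$ and $\sigma N$ differ by at most $\sum\EE|W_i|^3/\sigma^3$.

\begin{theorem}\label{thm:var}
For every $S\in\Sums_\Delta$ and every $p\in(0,1)$,
$$|\VaR_p(S)-\Psi_S(z_p)|\leq30\Delta.$$
\end{theorem}

\begin{proof}
We may assume that $\Delta=1$ and that $S$ is not constant. It suffices to prove that for all $z\geq0$
\begin{equation}\label{eq:tails}
\PP(S>\Psi_S(z)+10)<\bar\Phi(z)<\PP(S\geq\Psi_S(z)-30).
\end{equation}
Indeed, $v=\VaR_p(S)$ satisfies $\PP(S>v)\leq p\leq\PP(S\geq v)$, so for $p\leq\frac12$ the inequalities \eqref{eq:tails} force $-30\leq v-\Psi_S(z_p)\leq10$. For $p>\frac12$ the same argument applies to $-S$, $-v$ and $1-p$.

For $z\geq r_\infty$, \eqref{eq:tails} follows from Lemma \ref{lem:psi}(a) and $\bar\Phi(z)<e^{-z^2/2}$. Let then $z=r(\beta)$, and write $\sigma=\sigma(\beta)$ and $W=S-m(\beta)$. Consider
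$$M(u)=\int_0^\infty e^{-ux}\varphi(x)\,dx=e^{u^2/2}\bar\Phi(u)\qquad(u\geq0).$$
The function $M$ decreases from $M(0)=\frac12$, while $uM(u)=\int_0^\infty e^{-y}\varphi(y/u)\,dy$ increases. Hence Lemma \ref{lem:psi}(b) with $t=\beta$ gives
\begin{equation}\label{eq:mills}
e^{-\beta/2}M(\beta\sigma)\leq M(z)\leq e^{\beta/2}M(\beta\sigma).
\end{equation}
Since $d\PP/d\PP_\beta=e^{-z^2/2}e^{-\beta W}$, the claim \eqref{eq:tails} is equivalent to
\begin{equation}\label{eq:goal}
\EE_\beta(e^{-\beta W};W>10)<M(z)<\EE_\beta(e^{-\beta W};W\geq-30).
\end{equation}

{\em Case $\sigma\geq10$.} Let $f$ be the density of $\sigma N$. Then $M(\beta\sigma)=\int_0^\infty e^{-\beta y}f(y)\,dy$ and $f\leq0.4/\sigma$. Since $\varphi(1)>0.24$, we also have $\int_{1/2}^{10}f\geq2.28/\sigma$. The centered summands are bounded by $1$, so by the Berry--Esseen inequality the probabilities of any interval for $W$ (under $\PP_\beta$) and for $\sigma N$ differ by at most $2/\sigma$. Integrating over level sets, we get
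$$\Big|\EE_\beta(g(W))-\int gf\Big|\leq\frac2\sigma\sup g$$
for every bounded $g\geq0$ whose upper level sets are intervals.

Take first $g(x)=e^{-\beta(x-1/2)}\one_{\{x>10\}}$. On $[\frac12,10]$ we have $e^{-\beta(x-1/2)}\geq\sup g$, and therefore
$$\EE_\beta(g(W))<\int gf+(\sup g)\int_{1/2}^{10}f\leq\int_{1/2}^\infty e^{-\beta(x-1/2)}f(x)\,dx\leq M(\beta\sigma),$$
where the last step uses that $f$ decreases on $[0,\infty)$. Multiplying by $e^{-\beta/2}$ and using \eqref{eq:mills} gives the first inequality in \eqref{eq:goal}.

Take next $g(x)=\min\{1,e^{-\beta(x+1/2)}\}\one_{\{x\geq-10\}}$. Since $f(y-\frac12)\geq f(y)$ for $y\geq\frac14$,
$$\EE_\beta(g(W))\geq\frac{2.28-2}{\sigma}+\int_0^\infty e^{-\beta y}f(y-\tfrac12)\,dy\geq\frac{0.28}\sigma+M(\beta\sigma)-\frac{0.1}\sigma>M(\beta\sigma).$$
As $e^{-\beta x}\one_{\{x\geq-30\}}\geq e^{\beta/2}g(x)$, the second inequality in \eqref{eq:goal} follows from \eqref{eq:mills}.

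{\em Case $\sigma<10$.} Cantelli's inequality gives $\PP_\beta(W>10)<\frac12$ and $\PP_\beta(W<-30)\leq0.1$. Thus the left side of \eqref{eq:goal} is less than $\frac12e^{-10\beta}$. On the other hand, \eqref{eq:mills}, Jensen's inequality and $\EE|N|<0.8$ give
$$M(z)\geq e^{-\beta/2}\cdot\tfrac12\,\EE(e^{-\beta\sigma|N|})\geq\tfrac12e^{-8.5\beta},$$
which proves the first inequality.

For the second one let $\kappa=1+3\sigma^2<301$. By independence $\EE_\beta(W^4)\leq\kappa\sigma^2$. H\"older's inequality $\sigma^2\leq(\EE_\beta|W|)^{2/3}(\EE_\beta(W^4))^{1/3}$ then shows that
$$w:=\EE_\beta(W;W>0)=\EE_\beta(-W;W\leq0)=\tfrac12\EE_\beta|W|\geq\frac{\sigma^2}{2\sqrt\kappa}.$$
Consequently
$$\EE_\beta(-W;W<-30)\leq\frac{\kappa\sigma^2}{30^3}\leq\frac{2\kappa^{3/2}}{30^3}\,w\leq0.4\,w.$$
The function $g=\one_{[-30,0]}+0.6\,\one_{(0,\infty)}$ therefore satisfies $\EE_\beta(Wg(W))\leq0$. Using $e^{-x}\geq1-x$ we conclude that
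$$\EE_\beta(e^{-\beta W};W\geq-30)\geq\EE_\beta\big((1-\beta W)g(W)\big)\geq\EE_\beta(g(W))\geq0.6\cdot0.9>\tfrac12\geq M(z).$$
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Average Value-at-Risk and stochastic dominance}

The same function $\Psi_S$ also describes $\AVaR_p$. Let $c_p=\EE(N\,|\,N>z_p)=\varphi(z_p)/p$ for $p<1$, and $c_1=0$. Note that $c_p\geq0$ for all $p$, so that $\Psi_S(c_p)$ involves only the parameters $\beta\geq0$.

\begin{corollary}\label{cor:avar}
For every $S\in\Sums_\Delta$ and $p\in(0,1]$ we have $|\AVaR_p(S)-\Psi_S(c_p)|\leq32\Delta$.
\end{corollary}

\begin{proof}
Let $\Delta=1$ and $S$ be non-constant. Let $\xi$ have the law of $N$ given $N>z_p$, with $\xi=N$ if $p=1$, and write $c=c_p=\EE(\xi)$. Averaging Theorem \ref{thm:var} over the levels in $(0,p)$ gives $|\AVaR_p(S)-\EE(\Psi_S(\xi))|\leq30$. By Lemma \ref{lem:psi}(c),
$$|\Psi_S(\xi)-\Psi_S(c)-\sigma(0)(\xi-c)|\leq c\,|\xi-c|+\tfrac12(\xi-c)^2,$$
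so it suffices to show that the right side has mean at most $2$. This is clear for $p=1$. For $p<1$, integration by parts gives $\EE(\xi^2)=1+z_pc$. Thus $\xi$ has variance $1-\alpha$ with $\alpha=c(c-z_p)\in[0,1]$. Also $\EE|\xi-c|=2\,\EE((c-\xi)_+)\leq2(c-z_p)$. The mean is therefore at most $2\alpha+\frac12(1-\alpha)\leq2$.
\end{proof}

\begin{corollary}\label{cor:dom}
Let $S,\tilde S\in\Sums_\Delta$ and $c\in\RR$.
\begin{itemize}
\item[(a)] If $K_\beta(\tilde S)\leq K_\beta(S)+c$ for all $\beta\in[-\infty,\infty]$, then $\tilde S\lst S+c+60\Delta$.
\item[(b)] If $K_\beta(\tilde S)\leq K_\beta(S)+c$ for all $\beta\in[0,\infty]$, then $\tilde S\licx S+c+64\Delta$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:psi} and $K_\beta(-S)=-K_{-\beta}(S)$, we have $\Psi_{\tilde S}\leq\Psi_S+c$ on $\RR$ in case (a), and on $[0,\infty)$ in case (b). Apply Theorem \ref{thm:var} or Corollary \ref{cor:avar} to both variables.
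\end{proof}

\section{Theories of choice and the price of consistency}\label{sec:choice}

\subsection{Dual theory of choice}\label{sec:dual}

In Yaari's theory \cite{Yaari} a driver is described by a continuous nondecreasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. The {\em distortion risk measure} $\rho^h(X)$ is the mean of the distribution with tail $x\mapsto h(\PP(X>x))$. Aversion to mean-preserving spreads corresponds to concave $h$. In that case there is a probability measure $\nu$ on $(0,1]$ such that
\begin{equation}\label{eq:spectral}
\rho^h(X)=\int\AVaR_p(X)\,d\nu(p)
\end{equation}
(see \cite[\S4.6]{FS}). The only additive consistent distortion risk measure is the expectation \cite[Theorem 3.2]{CT}. Nevertheless, all the concave ones have a bounded price.

\begin{theorem}\label{thm:dual}
Let $\rho$ be an upper percentile or a distortion risk measure with concave $h$. For every network and every route $P$ there is a probability measure $\mu$ on $[0,\infty]$ such that every $\mu$-shortest route $Q$ satisfies
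$$\rho(T_Q)+R_\mu(P)\leq\rho(T_P)+64\Delta.$$
In particular $\Pi(\rho)\leq64\Delta$. For upper percentiles and for $\AVaR_p$ one can take $\mu$ to be a point mass.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:var}, Corollary \ref{cor:avar} and \eqref{eq:spectral}, there is a probability measure $\pi$ on $[0,\infty)$ such that
$$\Big|\rho(S)-\int\Psi_S(z)\,d\pi(z)\Big|\leq32\Delta\qquad\text{for all }S\in\Sums_\Delta.$$
It is the point mass at $z_p$ for $\VaR_p$, the point mass at $c_p$ for $\AVaR_p$, and the image of $\nu$ under $p\mapsto c_p$ for $\rho^h$. Let $\beta(z)$ be a minimizer in \eqref{eq:psi} for $S=T_P$. By Lemma \ref{lem:psi}(a) it can be chosen nondecreasing in $z$, hence measurable; if $T_P$ is constant take $\beta(z)=\infty$. Using $\beta(z)$ as a candidate in the minimum that defines $\Psi_{T_Q}(z)$, we get for every route $Q$
$$\Psi_{T_Q}(z)-\Psi_{T_P}(z)\leq K_{\beta(z)}(T_Q)-K_{\beta(z)}(T_P).$$
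Let $\mu$ be the image of $\pi$ under $z\mapsto\beta(z)$. Integration gives
$$\rho(T_Q)-\rho(T_P)\leq K_\mu(T_Q)-K_\mu(T_P)+64\Delta.$$
If $Q$ is $\mu$-shortest, the right side equals $64\Delta-R_\mu(P)$. The bound on the price follows by taking $P$ optimal for $\rho$.
\end{proof}

For percentiles and $\AVaR_p$ a suitable parameter can be found without knowing the optimal route.

\begin{corollary}\label{cor:alg}
Let $\rho$ be an upper percentile or $\AVaR_p$, and suppose that all routes have at most $n$ links. A route $Q$ with $\rho(T_Q)\leq\min_P\rho(T_P)+65\Delta$ can be found by solving at most $n+1$ shortest path problems with link lengths of the form $K_\beta(\tau_a)$.
\end{corollary}

\begin{proof}
Let $z=z_p$ or $z=c_p$ respectively. It suffices to minimize $\Psi_{T_Q}(z)$ within $\Delta$. If $z=0$ this is the shortest path problem for $K_0$. Otherwise let $\beta_j=z^2/(2j\Delta)$ for $j=0,\ldots,n$, and find a pair $(j,Q)$ that minimizes $K_{\beta_j}(T_Q)+j\Delta$. This value is at least $\Psi_{T_Q}(z)$.

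Now let $P$ be any route, with minimizer $\beta$ in \eqref{eq:psi}. Then $z^2/(2\beta)\leq K_\infty(T_P)-K_\beta(T_P)\leq n\Delta$. The index $i=\lceil z^2/(2\beta\Delta)\rceil$ satisfies $i\leq n$ and $\beta_i\leq\beta$, so that $K_{\beta_i}(T_P)+i\Delta\leq\Psi_{T_P}(z)+\Delta$. Hence $\Psi_{T_Q}(z)\leq\Psi_{T_P}(z)+\Delta$.
\end{proof}

\noindent{\sc Remark.} A loss of order $\Delta$ cannot be avoided. Let $B_p$ denote a Bernoulli variable with mean $p$, and take two parallel links with times $\Delta B_p+\Delta/2$ and $\Delta B_q$, where $q>p$. Their values of $\VaR_p$ are $\Delta/2$ and $\Delta$. By Dini's theorem $K_\beta(\Delta B_q)\to K_\beta(\Delta B_p)$ uniformly in $\beta$ as $q\downarrow p$. For $q$ close to $p$ only the second link is consistent, and the price is $\Delta/2$.

\subsection{General monotone preferences}\label{sec:series}

A {\em series network} consists of $n$ consecutive stages, each one a finite set of parallel links. A route selects one link per stage, so this is simply a list of $n$ independent decisions whose costs add up. A route is $\mu$-shortest if and only if each of its links minimizes $K_\mu$ within its stage, and $R_\mu(P)$ is the sum of the regrets of the $n$ choices.

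We give two bounds. The first needs no further assumption, and the second uses the following condition.

\begin{definition}
Let $H\geq1$. A network is {\em $H$-regular} if for every link $a$ and every $t\in(0,1]$
$$\PP(\tau_a\geq\esssup\tau_a-t\Delta)\geq e^{-H/t}\quad\text{and}\quad\PP(\tau_a\leq\essinf\tau_a+t\Delta)\geq e^{-H/t}.$$
\end{definition}

For instance, uniformly distributed times are $1$-regular, and times that take each of their two extreme values with probability at least $e^{-H}$ are $H$-regular.

A {\em fractional route} $\lambda=(\lambda_a)$ assigns a probability vector to the links of each stage. We associate with it the function
$$F_\lambda(\beta)=\sum_a\lambda_aK_\beta(\tau_a).$$
The next lemma rounds $\lambda$ to a route while controlling this function at all $\beta$. The first bound adapts the halving argument of Karmarkar and Karp \cite{KK}, in the spirit of its use for monotone matrices in \cite{EPR}. The second also uses the convexity of $\beta K_\beta$.

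\begin{lemma}\label{lem:round}
For every fractional route $\lambda$ in a series network there is a route $Q$, using only links with $\lambda_a>0$, such that
$$K_\beta(T_Q)\leq F_\lambda(\beta)+E\Delta\qquad\text{for all }\beta\in[-\infty,\infty],$$
where $E=2\lceil\log_2n\rceil+1$. If the network is $H$-regular, the statement also holds with $E=2\log_2(1+\ln H)+63$.
\end{lemma}

\begin{proof}
Let $\Delta=1$. Call a stage {\em split} if at least two of its links have positive weight. Given $k$ linear functionals of $\lambda$, there is a fractional route $\tilde\lambda$, with support contained in that of $\lambda$, which preserves their values and has at most $k$ split stages. Indeed, the nonnegative vectors on this support that satisfy these $k$ equations and the $n$ stage equations form a nonempty polytope, and each of its vertices has at most $n+k$ positive coordinates.

We use this in rounds $j=\lceil\log_2n\rceil,\ldots,1$. Round $j$ starts with at most $s=2^j$ split stages and ends with at most $s/2$. The other stages do not change. Let $G$ and $\tilde G$ be the contributions to $F_\lambda$ and $F_{\tilde\lambda}$ of the stages that are split at the start of the round. Both functions are continuous and nondecreasing, with total increase at most $s$. By monotonicity,
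\begin{equation}\label{eq:cell}
\tilde G(v)=G(v)\quad\Longrightarrow\quad\tilde G-G\leq G(v)-G(u)\ \text{ on }[u,v].
\end{equation}
Divide $[-\infty,\infty]$ into $s/2$ intervals on each of which $G$ increases by at most $2$, and preserve the values of $G$ at their right endpoints. By \eqref{eq:cell} the round increases $F_\lambda$ by at most $2$ at every point.

After the last round at most one stage is split. There we choose, among the links of positive weight, one with the smallest $K_\infty$. Its value $K_\beta$ is at most the weighted average of $K_\infty$ in that stage, hence at most the weighted average of $K_\beta$ plus $1$. This proves the first bound.

Suppose now that the network is $H$-regular, and let $\ell=\ln(Hs^6)$. We claim that if $s\geq2^{10}\ell$, the round can be performed with error at most $2^{11}\ell/s$.

Regularity gives $K_\infty(\tau_a)-K_\beta(\tau_a)\leq t+H/(t\beta)$ for $\beta>0$ and $t\in(0,1]$. For $\beta=Hs^4$ and $t=s^{-2}$ this bound is $2/s^2$. The same estimate holds at $-\infty$. Hoeffding's lemma gives $|K_\beta(\tau_a)-K_0(\tau_a)|\leq|\beta|/8$. Thus $G$ increases by at most $2/s$ on each of the intervals
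\begin{equation}\label{eq:outer}
[-\infty,-Hs^4],\qquad[-s^{-2},s^{-2}],\qquad[Hs^4,\infty].
\end{equation}

For the remaining values of $\beta$ consider $L(\beta)=\beta G(\beta)$ and $\tilde L(\beta)=\beta\tilde G(\beta)$. These are weighted sums of cumulant generating functions, so their derivatives are continuous and nondecreasing, with total increase at most $s$. Let $k=s/32$, which is an integer with $k\geq\ell$. Mark the points $\pm s^{-2}e^{i\ell/k}$ for $i=0,\ldots,k$; the extreme ones are $\pm Hs^4$. Mark at most $k$ further points so that $L'$ increases by at most $32$ between consecutive marks. Preserve $L$ and $L'$ at all marks, as well as $G(\infty)$. These are at most $6k+5\leq s/2$ linear functionals.

On the intervals \eqref{eq:outer} the error is at most $2/s$, by \eqref{eq:cell}. Any other $\beta$ lies between two consecutive marks whose distance is at most $(e^{\ell/k}-1)|\beta|\leq2|\beta|\ell/k$. Between these marks $L'$ and $\tilde L'$ take values in the same interval of length $32$, and $L=\tilde L$ at the marks. Hence
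$$|\tilde G(\beta)-G(\beta)|=|\tilde L(\beta)-L(\beta)|/|\beta|\leq64\,\ell/k=2^{11}\ell/s,$$
which proves the claim.

Using the better of the two procedures, round $j$ has error at most $\min\{2,2^{11-j}(\ln H+6j\ln2)\}$. The sum of these errors is at most
$$\sum_{j\geq1}\min\{2,2^{11-j}\ln H\}+\sum_{j\geq1}\min\{2,2^{14-j}j\}\leq\big(2\log_2(1+\ln H)+24\big)+38,$$
as one sees by splitting the first sum after $j=10+\lceil\log_2(1+\ln H)\rceil$ and the second after $j=18$. The last split stage adds $1$ as before.
\end{proof}

We can now prove the main result. Set
\begin{equation}\label{eq:D}
D=2\lceil\log_2n\rceil+65,
\end{equation}
and, if the network is $H$-regular, let $D$ be the smaller of this number and $2\log_2(1+\ln H)+127$.

\begin{theorem}\label{thm:series}
For every route $P$ in a series network with $n$ stages there are a probability measure $\mu$ on $[-\infty,\infty]$ and a $\mu$-shortest route $Q$ such that
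$$T_Q+R_\mu(P)\ \lst\ T_P+D\Delta.$$
The statement also holds with $\mu$ supported on $[0,\infty]$ and $\licx$ in place of $\lst$.
\end{theorem}

\begin{proof}
Let $B=[-\infty,\infty]$ for the first statement and $B=[0,\infty]$ for the second. Consider
$$\Gamma(\lambda,\mu)=\int_B\big(F_\lambda(\beta)-K_\beta(T_P)\big)\,d\mu(\beta)=\sum_a\lambda_aK_\mu(\tau_a)-K_\mu(T_P),$$
where $\lambda$ ranges over the polytope of fractional routes and $\mu$ over the weakly compact convex set of probability measures on $B$. This function is continuous and affine in each variable. By the minimax theorem \cite{Sion} it has a saddle point $(\lambda,\mu)$, with $\lambda$ minimizing and $\mu$ maximizing.

Since $\lambda$ minimizes $\Gamma(\cdot,\mu)$, every link with $\lambda_a>0$ minimizes $K_\mu$ within its stage, and $\Gamma(\lambda,\mu)=-R_\mu(P)$. Since $\mu$ maximizes $\Gamma(\lambda,\cdot)$, comparison with point masses gives
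$$F_\lambda(\beta)\leq K_\beta(T_P)-R_\mu(P)\qquad\text{for all }\beta\in B.$$
The route $Q$ given by Lemma \ref{lem:round} is therefore $\mu$-shortest, and it satisfies
$$K_\beta(T_Q)\leq K_\beta(T_P)-R_\mu(P)+(D-64)\Delta\qquad\text{for all }\beta\in B.$$
The conclusion follows from Corollary \ref{cor:dom}.
\end{proof}

\begin{corollary}\label{cor:series}
Consider a series network.
\begin{itemize}
\item[(a)] Every law invariant risk measure has $\Pi(\rho)\leq D\Delta$.
\item[(b)] Consider a transitive preference that weakly prefers $X$ to $Y$ whenever $X\lst Y$, and strictly prefers $X$ to $X+\varepsilon$ for all $\varepsilon>0$. If no route is strictly preferred to $P$, then $R_\mu(P)\leq D\Delta$ for some $\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), apply the theorem to a route that minimizes $\rho$. For (b), take $\mu$ and $Q$ from the theorem. If $\varepsilon=R_\mu(P)-D\Delta$ were positive, then $T_Q+\varepsilon\lst T_P$, and $Q$ would be strictly preferred to $P$.
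\end{proof}

Part (b) requires neither translation invariance nor completeness. It covers expected and rank-dependent utilities with any strictly increasing cost function. It implies that at all but at most $D\Delta/\varepsilon$ stages the driver's choice is within $\varepsilon$ of the best choice for one additive consistent risk measure. For fixed $H$ this number stays bounded however long the trip is.

\subsection{A matching lower bound}\label{sec:lower}

The logarithm in \eqref{eq:D} cannot be removed. Delays of very different probabilities are detected at very different values of $\beta$, and this lets us encode Haar functions in the entropic risks. We then use the familiar argument from discrepancy theory which follows the signs down a tree (see \cite{Mat}).

\begin{theorem}\label{thm:lower}
For every integer $d\geq1$ there are a series network with $n=2^d-1$ stages, three links per stage and $\Delta=4$, and a convex law invariant risk measure $\rho$, such that $\Pi(\rho)\geq d-\frac12$. The network is $H$-regular with $\ln H=O(d\,2^d)$.
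\end{theorem}

\begin{proof}
Let $m=2^{d+4}$ and $\beta_k=m^{2k}$ for $k=1,\ldots,2^d$. For $j=1,\ldots,2^d+1$ let $U_j$ be a Bernoulli variable with mean $q_j=\exp(-m^{2j-1})$. If $k\geq j$ then $1\geq K_{\beta_k}(U_j)\geq1+(\ln q_j)/\beta_k\geq1-1/m$. If $k<j$ then $0\leq K_{\beta_k}(U_j)\leq q_je^{\beta_k}/\beta_k\leq1/m$. Thus
\begin{equation}\label{eq:step}
|K_{\beta_k}(U_j)-\one_{\{k\geq j\}}|\leq1/m.
\end{equation}

Repeatedly halving $\{1,\ldots,2^d\}$ produces $n$ blocks with at least two elements. Write such a block as $I=[u,w)$, with halves $[u,v)$ and $[v,w)$. Let $\chi_I$ equal $1$ on the first half, $-1$ on the second, and $0$ elsewhere. In the following sums all terms are independent copies. Put $X_I=U_u+U_w$ and $Y_I=U_v+U_v'$. By \eqref{eq:step},
\begin{equation}\label{eq:haar}
|K_{\beta_k}(X_I)-K_{\beta_k}(Y_I)-\chi_I(k)|\leq4/m.
\end{equation}
The network has one stage for each block $I$, with three links distributed as
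$$\tau_I^+=X_I+X_I',\qquad\tau_I^-=Y_I+Y_I',\qquad\tau_I^0=X_I+Y_I+1/m.$$
Each has spread $4$. Each takes both of its extreme values with probability at least $e^{-H}$, where $H=4m^{2^{d+1}+1}$, which gives the stated regularity.

Let $P$ be the route formed by the links $\tau_I^0$. For every $\mu$, additivity gives
$$K_\mu(\tau_I^0)=\tfrac12K_\mu(\tau_I^+)+\tfrac12K_\mu(\tau_I^-)+1/m.$$
Hence a consistent route $Q$ never uses a link $\tau_I^0$, and it is described by signs $\epsilon_I=\pm1$. By \eqref{eq:haar},
$$K_{\beta_k}(T_Q)-K_{\beta_k}(T_P)\geq\sum_I\epsilon_I\chi_I(k)-\frac{5n}m\geq\sum_I\epsilon_I\chi_I(k)-\frac12.$$
Start from the full block and repeatedly pass to the half of the current block $I$ on which $\epsilon_I\chi_I=1$. After $d$ steps we reach an index $k$ with $\sum_I\epsilon_I\chi_I(k)=d$. Now
$$\rho(X)=K_{\beta_1}(T_P)+\max_k\big\{K_{\beta_k}(X)-K_{\beta_k}(T_P)\big\}$$
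is a convex law invariant risk measure, and we have shown that $\rho(T_Q)\geq\rho(T_P)+d-\frac12$ for every consistent route $Q$.
\end{proof}

We may rescale time, add stages with a single deterministic link, and increase $H$. Together with Corollary \ref{cor:series}, this determines the order of the worst case. Over all law invariant risk measures and all $H$-regular series networks with $n$ stages, and for $n$ and $H$ larger than an absolute constant,
$$\sup\Pi(\rho)=\Theta\big(\Delta\min\{\log n,\ \log\log H\}\big).$$
Without regularity the worst price is $\Theta(\Delta\log n)$.

\section{A remark on general networks}\label{sec:general}

Theorem \ref{thm:series} does not extend to all networks. Take $d=1$ in the previous construction, and replace each of the three links by a chain of $n$ independent copies of itself. This gives three disjoint routes, and all entropic risks are multiplied by $n$. The route $P$ is still not consistent, and each of the other two exceeds it by at least $n/2$ in $K_{\beta_1}$ or in $K_{\beta_2}$. The risk measure defined from $P$ as above has price at least $n\Delta/8$.

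The obstruction is a single choice between long alternatives. For local choices the theorem remains valid in every acyclic network.

\begin{corollary}\label{cor:sections}
Let a route $P$ in an acyclic network be cut into consecutive sections $P_1,\ldots,P_k$. For each $i$ let $\mathcal P_i$ be a set of paths which contains $P_i$, all with the same endpoints and with travel times of spread at most $\Delta'>0$. There are a probability measure $\mu$ and paths $Q_i$ minimizing $K_\mu$ over $\mathcal P_i$ whose concatenation $Q$ satisfies
$$T_Q+\sum_{i=1}^k\big(K_\mu(T_{P_i})-K_\mu(T_{Q_i})\big)\ \lst\ T_P+(2\lceil\log_2k\rceil+65)\Delta'.$$
\end{corollary}

\begin{proof}
Since the network is acyclic, every concatenation of paths from $\mathcal P_1,\ldots,\mathcal P_k$ is a route, and its sections have independent times. Apply Theorem \ref{thm:series} to the series network whose $i$-th stage has one link for each path in $\mathcal P_i$, with the same distribution.
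\end{proof}

If $P$ is optimal for a preference as in Corollary \ref{cor:series}(b), the sum of the regrets of its sections is thus $O(\Delta'\log k)$. This is an approximate form of Bellman's principle. The sections of an optimal route need not be optimal for the driver's own criterion, but they are jointly almost optimal for one set of entropic link lengths.

\section{Related work}\label{sec:related}

Mixtures of entropic risk measures were characterized by Goovaerts {\em et al.}\ \cite{GKLT} under monotonicity with respect to exponential moments, and by Mu {\em et al.}\ \cite{MPST} under ordinary monotonicity. Rabin and Weizs\"acker \cite{RW} showed that an expected utility maximizer who solves independent problems separately can be led to a dominated combination unless absolute risk aversion is constant. Mu {\em et al.}\ extended this beyond expected utility: separate choices avoid dominated combinations exactly when they follow a common mixture. Theorem \ref{thm:series} goes in the other direction. Every undominated combination of choices nearly follows a common mixture, and little is lost by considering only the combinations that follow one exactly.

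This resembles the approximate decentralization obtained from the Shapley--Folkman lemma by Starr \cite{Starr} and by Aubin and Ekeland \cite{AE}. There the constraints are additive and finite in number, and the error grows with that number. Stochastic dominance imposes a continuum of non-additive constraints. Corollary \ref{cor:dom} replaces them by additive ones, and Lemma \ref{lem:round} deals with their number.

Aubrun and Nechita \cite{AN} proved that strict inequalities between all the entropic risks of two variables imply stochastic dominance between sums of sufficiently many independent copies. Corollary \ref{cor:dom} is a non-asymptotic version for summands with arbitrary distributions of bounded spread. For identical summands whose entropic risks differ by at least $\varepsilon$, it shows that $60\Delta/\varepsilon$ copies suffice.

In routing, Nikolova {\em et al.}\ \cite{NKBM} reduce the on-time arrival problem with normal travel times to a parametric shortest path problem, and Nikolova \cite{Nik} obtains approximation algorithms for mean-risk objectives from a deterministic oracle. Jaillet, Qi and Sim \cite{JQS} combine entropic link lengths with a search over the risk parameter to optimize a lateness index. Corollary \ref{cor:alg} uses a search of the same kind. Its guarantee is for the true percentile or $\AVaR_p$, and depends neither on the level nor on the size of the network. Other methods for general distributions include label correction based on stochastic dominance \cite{NW}, the algorithms of Parmentier and Meunier \cite{PM}, and the approximation schemes of Li and Yuan \cite{LY}, which allow an additive error in probability.

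Our results give a reason to use additive consistent models even when drivers do not satisfy the axiom, within some limits. The mixture depends on the network as well as on the driver, and for general preferences we give no efficient method to find it. Theorem \ref{thm:series} needs ties to be broken suitably. Theorem \ref{thm:lower} shows that the bound on the price has the right order, but we do not know whether the same is true of the bound on the regret in Corollary \ref{cor:series}(b). The numerical constants have not been optimized. Finally, the proofs use both independence and bounded spreads, and the price of consistency for correlated travel times remains open.

\end{document}
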